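# The limits of data-driven block choice in empirical Bayes wavelet shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitting the variance of a normal prior by marginal likelihood, block by block, gives a wavelet shrinkage rule whose threshold is the noise level. We determine how well such rules can perform when the blocks are chosen from the data. The setting is the Gaussian sequence model with known variance, over Besov balls with $p\le2$ and $s=\alpha+1/2-1/p>0$. We prove a lower bound for every choice among $e^H$ arbitrary partitions, and attain it up to a constant once $H$ exceeds a power of $\log n$. With one dyadic block size per level, the best rate is the minimax rate if $\alpha>2/p-1$, but only $n^{-4s/(4s+1)}$ if $\alpha<2/p-1$. Bounded variation lies on the boundary and has exact rate $n^{-2/3}(\log n)^{1/3}$. Penalising the log-likelihood by a constant larger than $1/4$ per block attains these rates adaptively, while a constant below $1/4$ gives an inconsistent estimator.

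*Key words:* Adaptivity, Besov space, Block shrinkage, Lower bound, Minimal penalty

## 1. Introduction

Suppose that a function $f$ on $[0,1]$ is observed in Gaussian white noise. In an orthonormal wavelet basis the data are

$$x_{jk}=w_{jk}+\sigma_nz_{jk},\qquad j\ge0,\quad k=0,\ldots,2^j-1,\tag{1}$$

where $\sigma_n=\sigma n^{-1/2}$ is known and the $z_{jk}$ are independent $N(0,1)$ variables. The aim is to recover the coefficients $w$ of $f$ under squared error loss.

Block methods shrink neighbouring coefficients together. Hall et al. (1999) and Cai (1999) established their rates for prescribed block sizes. Cai and Zhou (2009) chose the block size and the threshold at each level by unbiased risk estimation. They came within an explicit factor of the minimax risk for $p<2$, under conditions which include $\alpha>4/p-3/2$. Their proof also uses an upper bound for James–Stein shrinkage with level-dependent block sizes.

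Wang and Walker (2010) proposed a simple Bayesian version, the Bayesian BlockNorm (BBN) rule. Each block has a centred normal prior whose variance is fitted by marginal likelihood. This fixes the threshold, so that only the block sizes remain to be selected. For $1\le p<2$ they state the rate $n^{-2s/(2s+1)}$. This is the best rate of linear estimators, and is slower than the minimax rate $n^{-2\alpha/(2\alpha+1)}$ (Donoho and Johnstone, 1998). Fixed Gaussian priors are limited to the linear rate (Agapiou and Wang, 2024), whereas empirical Bayes methods with mixture priors reach the minimax rate (Johnstone and Silverman, 2005; Zhang, 2005). We ask how much of this gap can be closed by choosing the blocks well.

The closest lower bounds known to us are those of Efromovich (2004, 2005), for a zero signal and for a spike. Related comparisons of block sizes are made by Cai (2002) and Autin et al. (2014). These works treat blocks that are fixed in advance.

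Here the partition may be selected in any way from any finite list, and we find the optimal risk as a function of the length of the list. A new elbow appears at $\alpha=2/p-1$. Above it, one block size per level is enough for the minimax rate. Below it, one block size per level replaces $s$ by exactly $2s$ in the linear rate, and the minimax rate requires $\exp(cn^{1/(2\alpha+1)})$ candidate partitions. The matching upper bounds need a different penalty from that of Wang and Walker, whose criterion, as printed, always selects blocks of length one.

Section 2 defines the estimators. The main results are stated in Section 3, and Section 4 applies them to functions with jumps. Section 5 concludes, and the proofs are in the Appendix.

## 2. The model

### *2.1. Wavelet series and Besov spaces*

We omit the scaling coefficient, which can be estimated with risk $\sigma_n^2$. Write $w_j$ for the coefficients at level $j$ and $\|\cdot\|$ for the Euclidean norm. The Besov ball is

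$$b^\alpha_{p,q}(R)=\Big\{w:\ \big\|\big(2^{js}\|w_j\|_p\big)_{j\ge0}\big\|_q\le R\Big\},\qquad s=\alpha+1/2-1/p.$$

We assume that $0<p\le2$, $0<q\le\infty$ and $s>0$. The estimators we construct use the levels $j<J$, where

$$\log_2n\le J\le(\log_2n)^2,\qquad 2^{-2sJ}=O\big(n^{-2\alpha/(2\alpha+1)}\big).\tag{2}$$

The usual choice $J=\lceil\log_2n\rceil$ satisfies (2) when $s\ge\alpha/(2\alpha+1)$. The choice $J=\lfloor(\log_2n)^2\rfloor$ satisfies it for every ball.

### *2.2. Block shrinkage at the noise level*

For a set $B$ of $L$ indices, take the prior $w_B\sim N(0,\tau^2I)$. The posterior mean at the marginal maximum likelihood value of $\tau^2$ is the BBN rule

$$\widehat w_B=\big(1-L\sigma_n^2/\|x_B\|^2\big)_+x_B.\tag{3}$$

It multiplies $x_B$ by a scalar and moves it by at most $\sigma_n\sqrt L$. Our lower bounds use only these two properties.

A *blocking* $P$ is a finite collection of disjoint, finite, nonempty sets of indices. The blocks need not be intervals, and they may cross levels. Fix $A\ge0$, and let $S(P,x)$ consist of the sequences $v$ which vanish outside the blocks and satisfy

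$$v_B\in\mathbb R\,x_B,\qquad\|v_B-x_B\|\le\sigma_n\big(\sqrt{|B|}+A\big)\qquad\text{for all }B\in P.\tag{4}$$

A *library* $\mathcal P$ is a nonrandom finite set of blockings. For a class $F$, define

$$\mathcal R_n(\mathcal P,F)=\inf_{\widehat w}\ \sup_{w\in F}\mathrm E\|\widehat w-w\|^2,$$

where the infimum is over all estimators with $\widehat w\in\bigcup_{P\in\mathcal P}S(P,x)$. The selected blocking and the shrinkage factors may depend on all the data and on $F$.

Besides (3), this covers positive-part James–Stein shrinkage, and hard or soft block thresholding at the noise level. It does not cover rules that inflate the threshold by a fixed factor in growing blocks, such as that of Cai (1999).

### *2.3. A penalised adaptive procedure*

We use nested libraries $\mathcal T_0\subset\mathcal T_1\subset\cdots$. A member of $\mathcal T_m$ is built as follows.

1. Regard each level $j<J$ as one interval, and make at most $m$ successive bisections in total. Call the resulting dyadic intervals *cells*.
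2. Choose a length $L_j\in\{1,2,4,\ldots,2^j\}$ for each level.
3. Either keep each cell as one block, or cut it into consecutive blocks of length $L_j$.

Thus $\mathcal T_0$ is the library of Wang and Walker. The bisections form a forest with at most $J+2m$ nodes, each marked as bisected, kept or cut. Listing the marks in preorder gives a prefix-free code, so

$$|\mathcal T_m|\le3^{J+2m}J!,\qquad\log|\mathcal T_m|\le3m+J\log(3J).\tag{5}$$

Twice the maximised marginal log-likelihood of a block, relative to $\tau=0$, is $G_B=\Gamma_{|B|}(\|x_B\|^2/\sigma_n^2)$, where

$$\Gamma_L(y)=\max_{0\le b<1}\{by+L\log(1-b)\}=\begin{cases}y-L-L\log(y/L),&y>L,\\0,&y\le L.\end{cases}\tag{6}$$

We select

$$\widehat P\in\arg\max_{P\in\mathcal P}\sum_{B\in P}(G_B-\kappa),\tag{7}$$

apply (3) to its blocks, and estimate the other coefficients by zero. For $\mathcal P=\mathcal T_m$ we call the result $\widehat w^{\kappa,m}$.

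Wang and Walker weight the likelihood at level $j$ by $\theta^{\log_2L_j}$, with $0<\theta<1$. For $m=0$, (7) replaces this exponent by the number of blocks $2^j/L_j$, with $\theta=e^{-\kappa/2}$. The computational cost is unchanged.

## 3. Theoretical properties

Put

$$\Delta=\frac2p-1-\alpha=\alpha-2s,\qquad\gamma=\frac{2\Delta}{4s+1},\qquad\omega=\frac2{q(2\alpha+1)}.$$

For $H\ge1$ define

$$r_n(H)=n^{-\frac{2\alpha}{2\alpha+1}}\,\Lambda\bigg(\frac{n^{1/(2\alpha+1)}}H\bigg),\qquad
\Lambda(y)=\begin{cases}1,&\alpha>2/p-1,\\ \{\log(e+y)\}^{(1-\omega)_+},&\alpha=2/p-1,\\ (1+y)^\gamma,&\alpha<2/p-1.\end{cases}$$

Constants, including those in $\asymp$, may depend on the function class, on $\sigma$, $A$ and $\kappa$, and on the constant in (2). They do not depend on $n$, $H$, $m$ or the library.

**Proposition 1.** *Let $0<p\le2$, $0<q\le\infty$ and $s>0$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $H\ge1$ and every library with $|\mathcal P|\le e^H$,*

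$$\mathcal R_n\big(\mathcal P,b^\alpha_{p,q}(R)\big)\ge c\,r_n(H).$$

When $\alpha<2/p-1$, the minimax rate therefore requires $H\ge c'n^{1/(2\alpha+1)}$. Informally, every block costs a multiple of $\sigma_n^2$ even if it contains no signal, while a spike of height $\sigma_n\sqrt\ell$ is largely lost in a block longer than $\ell$. A short list of blockings cannot provide small blocks at all possible spike locations without providing them almost everywhere.

The next result shows that the bound is sharp.

**Proposition 2.** *Under the same conditions, assume (2) and let $\kappa>1/2$. For large $n$, uniformly over integers $0\le m\le n^{1/(2\alpha+1)}$,*

$$\mathcal R_n\big(\mathcal T_m,b^\alpha_{p,q}(R)\big)\asymp\sup_{w\in b^\alpha_{p,q}(R)}\mathrm E\|\widehat w^{\kappa,m}-w\|^2\asymp r_n(m+1).$$

*If $\kappa\ge150$, this holds for all $m\ge0$. Moreover, uniformly over $H\ge2J\log(3J)$,*

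$$\inf_{|\mathcal P|\le e^H}\mathcal R_n\big(\mathcal P,b^\alpha_{p,q}(R)\big)\asymp r_n(H).$$

Taking $m=0$, the best rate available with one dyadic block size per level is

$$r_n(1)\asymp\begin{cases}n^{-2\alpha/(2\alpha+1)},&\alpha>2/p-1,\\ n^{-2\alpha/(2\alpha+1)}(\log n)^{(1-\omega)_+},&\alpha=2/p-1,\\ n^{-4s/(4s+1)},&\alpha<2/p-1.\end{cases}$$

The estimator $\widehat w^{\kappa,0}$ attains it without knowing the ball. For every $p<2$, this is faster than the linear rate by a power of $n$. For $p>2$, the inclusion $b^\alpha_{p,q}(R)\subset b^\alpha_{2,q}(R)$ gives the minimax rate. At the other extreme, $m=2^J$ and $\kappa\ge150$ give the minimax rate on every ball for which (2) holds. We have not optimised the constant 150.

The constant $1/2$, on the other hand, cannot be lowered. Define

$$\Phi(P,w)=\sum_{B\in P}\Big\{1+|B|\log\big(1+\|w_B\|^2/|B|\big)\Big\}.$$

**Proposition 3.** *Let $w\in\ell^2$ and $J\ge\log_2n$.*

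*(a) Let $\kappa>1/2$, and suppose that every member of $\mathcal P$ partitions the indices of the levels $j<J$. The estimator given by (3) and (7) satisfies*

$$\mathrm E\|\widehat w-w\|^2\le C_\kappa\sigma_n^2\Big\{\min_{P\in\mathcal P}\Phi(P,w/\sigma_n)+\log|\mathcal P|\Big\}+\sum_{j\ge J}\|w_j\|^2,$$

*where $C_\kappa$ depends only on $\kappa$. If $\mathcal P=\mathcal T_m$ and $\kappa\ge150$, then $\log|\mathcal P|$ may be replaced by $\log(2\cdot J!)$.*

*(b) If $0\le\kappa<1/2$, then $\liminf_n\mathrm E\|\widehat w^{\kappa,0}-w\|^2>0$. The same holds for the weights $\theta^{\log_2L_j}$, $0<\theta<1$, which select $L_j=1$ for all data.*

In terms of $\theta$, the critical weight per block is $e^{-1/4}\approx0.78$. Part (b) also shows that Proposition 1 of Wang and Walker (2010) cannot hold for their criterion (9) as printed. Our proofs do not use that proposition.

## 4. Examples

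Take a periodised basis generated by a compactly supported wavelet $\psi$ of bounded variation, such as the Haar wavelet. Let $\mathrm{BV}(R)$ be the set of coefficient sequences of periodic functions whose total variation over a period is at most $R$.

This class lies between balls of $b^1_{1,1}$ and $b^1_{1,\infty}$. Both are on the elbow, and their logarithmic factors differ, so the inclusions do not determine its rate.

**Proposition 4.** *Let $\kappa>1/2$ and $\log_2n\le J\le(\log_2n)^2$. Then*

$$\mathcal R_n\big(\mathcal T_0,\mathrm{BV}(R)\big)\asymp\sup_{w\in\mathrm{BV}(R)}\mathrm E\|\widehat w^{\kappa,0}-w\|^2\asymp n^{-2/3}(\log n)^{1/3}.$$

*For each fixed $0<a<1/3$, a lower bound of the same order holds for every library with $\log|\mathcal P|\le n^a$.*

Table 1 compares these rates with the classical ones of Donoho and Johnstone (1998).

**Table 1: Orders of the best maximum risk for three classes of estimators.**

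| Class | Linear | Rules (4) on $\mathcal T_0$ | All estimators |
|---|---|---|---|
| $b^{3/4}_{1,1}$ | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-3/5}$ |
| $b^1_{1,\infty}$ | $n^{-1/2}$ | $n^{-2/3}\log n$ | $n^{-2/3}$ |
| BV | $n^{-1/2}$ | $n^{-2/3}(\log n)^{1/3}$ | $n^{-2/3}$ |
| $b^{3/2}_{1,1}$ | $n^{-2/3}$ | $n^{-3/4}$ | $n^{-3/4}$ |

A single jump is already expensive. The indicator of $[0,1/3]$ has one nonzero Haar coefficient at each level, of modulus $2^{-j/2}/3$. At a level with $2^j\asymp n^{2/3}$, every block length $L$ satisfies

$$2^j/L+\min\big\{2^{-j}/(9\sigma_n^2),\,L\big\}\ge cn^{1/3}.$$

By Lemma 1 below and (5), every rule (4) on $\mathcal T_0$ has risk at least $c'n^{-2/3}$ at this one function, even if the block sizes are chosen knowing $f$. Termwise thresholding has risk $O(n^{-1}\log^2n)$ there (Donoho and Johnstone, 1994).

## 5. Conclusion

Choosing block sizes takes the normal empirical Bayes rule beyond the linear rate for every $p<2$, and up to the minimax rate when $\alpha>2/p-1$. Below this elbow, and for bounded variation, no better selector of levelwise block sizes can close the remaining gap. One must either leave the class (4), for example by raising the threshold, or search among exponentially many partitions.

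Our results concern orders of risk in the sequence model with known variance. They do not give leading constants or settle the case $\kappa=1/2$.

## A. Appendix

Unless stated otherwise, we divide $x$ and $w$ by $\sigma_n$ and keep the same letters. The noise level is then one, and the Besov ball has radius $N_*^{\alpha+1/2}$, where

$$N_*=(R/\sigma_n)^{2/(2\alpha+1)}\asymp n^{1/(2\alpha+1)}.$$

In these units the rate $r_n(H)$ has order $N_*\Lambda(N_*/H)$.

For a block $B$, write $L=|B|$, $t=\|w_B\|$ and $u=u_B=\min(t^2,L)$. Let $g\sim N(0,1)$ be the component of $z_B$ along $w_B$, or along a fixed direction if $t=0$.

### *A.1. Lower bounds*

Let $\lambda(P)=\min_{v\in S(P,x)}\|v-w\|^2$ and

$$\Psi(P,w)=\sum_{B\in P}(1+u_B)+\sum_{i\notin\cup P}w_i^2.$$

**Lemma 1.** *There is $c_0\in(0,1]$, depending only on $A$, such that for every library and every $w\in\ell^2$,*

$$\mathrm E\min_{P\in\mathcal P}\lambda(P)\ge c_0\min_{P\in\mathcal P}\Psi(P,w)-\log|\mathcal P|.$$

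*Proof.* Let $\lambda_B$ be the least loss on $B$ allowed by (4). The triangle inequality gives $\lambda_B^{1/2}\ge\|z_B\|-\sqrt L-A$. By the central limit theorem,

$$\pi_A=\inf_{L\ge1}\Pr\big(\chi_L\ge\sqrt L+A+1\big)>0.$$

Hence $\mathrm Ee^{-\lambda_B}\le1-\pi_A/2$.

Now suppose $u\ge2$, and put $V=\|z_B\|^2-g^2\sim\chi^2_{L-1}$. The loss is at least the squared distance from $w_B$ to the line through $x_B$, so

$$\lambda_B\ge\frac{t^2V}{(t+g)^2+V}.$$

If $|g|\le t$ and $V\ge L/4$, this is at least $(16/L+1/t^2)^{-1}\ge u/17$. The usual Chernoff bounds give $\Pr(|g|>t)\le e^{-t^2/2}$ and $\Pr\{V<(L-1)/2\}\le e^{-(L-1)/16}$. Therefore $\mathrm Ee^{-\lambda_B}\le3e^{-u/32}$.

Using the first bound for $u\le100$ and the second for $u>100$, we get $\mathrm Ee^{-\lambda_B}\le e^{-c_0(1+u)}$. Independence of the blocks yields $\mathrm Ee^{-\lambda(P)}\le e^{-c_0\Psi(P,w)}$. Finally, Jensen's inequality gives $\mathrm E\min_P\lambda(P)\ge-\log\sum_P\mathrm Ee^{-\lambda(P)}$. $\diamond$

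We next find one signal that is bad for a whole library. Questions of this type, for libraries of subspaces, go back to Temlyakov (1998).

Let $M$ be a power of two, and let $\mathcal J$ be a set of $D\ge1$ levels with $M\le2^j\le M^2$. Put $\ell_j=2^j/M$ and $\ell=\max_{j\in\mathcal J}\ell_j$. Let $\mathcal W$ consist of the sequences that vanish off these levels and have, at each level $j\in\mathcal J$, at most $3M^22^{-j}$ nonzero entries, all equal to $\sqrt{\ell_j}$.

**Lemma 2.** *(a) If $H\ge1$ and $|\mathcal P|\le e^H$, some $w\in\mathcal W$ satisfies $\min_{P\in\mathcal P}\Psi(P,w)\ge DM/4-6\ell H$.*

*(b) Some $w\in\mathcal W$ satisfies $\min_{P\in\mathcal T_m}\Psi(P,w)\ge DM-m\ell$.*

*Proof.* (a) For an index $i$ at level $j\in\mathcal J$, write $\ell(i)=\ell_j$. Draw the coordinates independently, with $w_i=\sqrt{\ell(i)}$ with probability $\ell(i)^{-2}$ and $w_i=0$ otherwise. Then

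$$\mathrm Ew_i^2=1/\ell(i),\qquad\mathrm Ew_i^4=1,\qquad\sum_i1/\ell(i)=DM.$$

Fix $P$. Call such an index *tight* if it lies in a block with fewer than $\ell(i)$ elements, and *loose* otherwise. The number of blocks satisfies

$$|P|=\sum_{B\in P}\sum_{i\in B}\frac1{|B|}\ge S_0:=\sum_{i\text{ tight}}\frac1{\ell(i)}.$$

Split each block of size at least $2\ell$ into pieces with sizes in $[\ell,2\ell)$, and regard each other block as one piece. For a piece $B'$, let $Y$ be the sum of $w_i^2$ over its loose indices. These indices have $1\le\ell(i)\le|B'|$. Consequently $\mathrm EY\le|B'|$ and $\operatorname{Var}Y\le|B'|\,\mathrm EY$, so that

$$\mathrm E\min(Y,|B'|)\ge\mathrm EY-\frac{\mathrm EY^2}{4|B'|}\ge\frac12\mathrm EY.$$

Let $U$ be the sum of $\min(Y,|B'|)$ over all pieces, plus the sum of $w_i^2$ outside the blocks. Then $\Psi(P,w)\ge S_0+U$ and $\mathrm EU\ge(DM-S_0)/2$. Also $U$ is a sum of independent variables in $[0,2\ell]$. Since $e^{-y}\le1-y/2$ on $[0,1]$,

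$$\mathrm Ee^{-\Psi(P,w)/(2\ell)}\le\exp\Big(-\frac{S_0}{2\ell}-\frac{\mathrm EU}{4\ell}\Big)\le e^{-DM/(8\ell)}.$$

By Markov's inequality and a union bound, the required inequality fails with probability at most $e^He^{-3H}<1/2$.

The number of nonzero entries at level $j$ is binomial with mean $M^22^{-j}$. Chebyshev's inequality gives $\Pr(w\notin\mathcal W)\le\sum_{j\in\mathcal J}2^j/(4M^2)\le1/2$. Hence a suitable $w$ exists.

(b) At level $j\in\mathcal J$, place one entry $\sqrt{\ell_j}$ in every dyadic interval of length $\ell_j^2\le2^j$. If $j\ge J$, the level contributes $\|w_j\|^2=M$ to $\Psi$.

If $j<J$, consider a cell of length $d\ge\ell_j^2$. Its blocks have a common dyadic length $L$. If $L\le\ell_j$, there are at least $d/\ell_j$ of them. If $L>\ell_j$, each has $\|w_B\|^2\le\max(\ell_j,L/\ell_j)\le L$, so the $u_B$ sum to $d/\ell_j$. In both cases the cell contributes at least $d/\ell_j$.

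If the level has $m_j$ bisections, at most $2m_j$ cells are shorter than $\ell_j^2$, and their total length is at most $m_j\ell_j^2$. The level thus contributes at least $M-m_j\ell_j$. Summing over $j$ proves (b). $\diamond$

*Proof of Proposition 1 and of the lower bound in Proposition 2.* For the library $\mathcal T_m$, put $H=m+1$. In both cases let $h=56H/c_0$ and $y=N_*/h$.

The Besov ball contains the cube $\{|w_{jk}|\le1\}$ at the level with $N_*/2<2^j\le N_*$. The uniform prior on its vertices shows that every estimator has maximum risk at least $cN_*$. This suffices if $\Lambda$ is constant or if $y\le y_0$, for any fixed $y_0$. We may therefore suppose that $y$ is large, and that either $\Delta>0$, or $\Delta=0$ and $\omega<1$.

We shall choose $M\ge cN_*/\log N_*$ and levels with $1\le\ell_j\le M/h$. Then $J\log(3J)=o(M)$. In both cases Lemmas 1 and 2, with (5) for $\mathcal T_m$, give a $w\in\mathcal W$ such that

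$$\mathrm E\min_P\lambda(P)\ge c_0DM/4-7\ell H\ge c_0DM/8.\tag{8}$$

It remains to place $\mathcal W$ inside the ball. Every $w\in\mathcal W$ satisfies

$$2^{js}\|w_j\|_p\le2^{js}(3M^22^{-j})^{1/p}\ell_j^{1/2}=3^{1/p}M^{\alpha+1/2}\ell_j^{-\Delta}.\tag{9}$$

Below, $\varepsilon$ is a small constant, and $y_0$ is chosen after $\varepsilon$.

If $\Delta>0$, let $M$ be the largest power of two not exceeding $\varepsilon N_*y^\gamma$. For large $y$ we have $M\ge h$, and we take the single level with $M/(2h)<\ell_j\le M/h$. Since $\gamma(2s+1/2)=\Delta$, (9) is at most

$$3^{1/p}(2h)^\Delta M^{2s+1/2}\le3^{1/p}2^\Delta\varepsilon^{2s+1/2}N_*^{\alpha+1/2}.$$

So $\mathcal W$ lies in the ball for small $\varepsilon$, and (8) has order $N_*y^\gamma$.

If $\Delta=0$ and $\omega<1$, put $D=\lfloor\frac12\log_2y\rfloor$. Let $M$ be the largest power of two not exceeding $\varepsilon N_*D^{-\omega}$, and take the levels with $\ell_j=1,2,\ldots,2^{D-1}$. They are allowed because $M/h\ge\varepsilon y/(2D)\ge\sqrt y\ge2^D$ for large $y$. By (9), the Besov norm is at most

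$$3^{1/p}D^{1/q}M^{\alpha+1/2}\le3^{1/p}(\varepsilon N_*)^{\alpha+1/2}.$$

So $\mathcal W$ again lies in the ball, and (8) has order $N_*(\log y)^{1-\omega}$. $\diamond$

### *A.2. The penalised likelihood*

For the rule (3), write

$$\mathcal L_B=\|\widehat w_B-w_B\|^2,\qquad T_B=\|x_B\|^2-\|z_B\|^2-G_B.$$

Put $\zeta=(\|z_B\|-\sqrt L)_+$ and $Q=g^2+\zeta^2$. Gaussian concentration gives $\Pr(\zeta>a)\le e^{-a^2/2}$. Hence $\mathrm EQ\le3$ and, by the Cauchy–Schwarz inequality, $\mathrm Ee^{Q/8}\le2$. We also use the Gaussian Poincaré inequality $\operatorname{Var}F(z)\le\mathrm E\|\nabla F(z)\|^2$. See Boucheron et al. (2013) for both tools.

**Lemma 3.** *Let $\kappa_L=\mathrm E\Gamma_L(\chi_L^2)$.*

*(a) We have $0<\kappa_L\le1/2$, $\kappa_L\to1/2$, and $\mathrm EG_B\ge\kappa_L$.*

*(b) We have $-1/2\le\mathrm ET_B\le L\log(1+t^2/L)$.*

*(c) We have $T_B\ge u/4-4Q$, $\mathcal L_B\le52T_B+221Q$, and $\operatorname{Var}T_B\le52(u+3)$.*

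*Proof.* (a) Let $v=\chi^2_L/L$ and $r=\operatorname{sign}(v-1)\{L(v-1-\log v)\}^{1/2}$. The density of $v$ is proportional to $v^{-1}e^{-r^2/2}$, and $dr/dv=L(v-1)/(2rv)$. So the density of $r$ is proportional to $e^{-r^2/2}\,r/(v-1)$. Now

$$\frac{r^2}{(v-1)^2}=L\int_0^1\frac{\xi\,d\xi}{1+\xi(v-1)}$$

decreases in $v$. Thus $r$ has a decreasing likelihood ratio with respect to $N(0,1)$, and $0<\kappa_L=\mathrm Er_+^2\le1/2$. As $L\to\infty$, $r$ converges in law to $N(0,1)$, and Fatou's lemma gives the limit.

By the Poisson mixture representation, $\|x_B\|^2$ is distributed as $\chi_L^2$ plus a nonnegative variable of mean $t^2$. Since $0\le\Gamma_L'\le1$,

$$\kappa_L\le\mathrm EG_B\le\kappa_L+t^2.$$

(b) We have $\mathrm ET_B=t^2-\mathrm EG_B$, so the last display gives the lower bound. For the upper bound, take $b=t^2/(L+t^2)$ in (6).

(c) The function $y-\Gamma_L(y)$ is increasing and 1-Lipschitz, and

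$$\|x_B\|^2=\|z_B\|^2+2tg+t^2\ge\|z_B\|^2+u/2-2g^2.$$

Therefore $T_B\ge u/2-2g^2-\Gamma_L(\|z_B\|^2+u/2)$. Differentiation shows that $\Gamma_L(y)\le2(\sqrt y-\sqrt L)_+^2$. Since $u\le L$, we also have $(\|z_B\|^2+u/2)^{1/2}\le\sqrt L+\zeta+\sqrt u/4$. Hence $\Gamma_L(\|z_B\|^2+u/2)\le4\zeta^2+u/4$, which proves the first claim.

From $\|\widehat w_B-x_B\|\le\sqrt L$ we get $\mathcal L_B^{1/2}\le2\sqrt L+\zeta$. From $\|\widehat w_B\|\le2(\|x_B\|-\sqrt L)_+\le2(t+\zeta)$ we get $\mathcal L_B^{1/2}\le3t+2\zeta$. Together these give

$$\mathcal L_B\le(3\sqrt u+2\zeta)^2\le13(u+Q)\le52T_B+221Q.$$

Finally, $\nabla_zT_B=2(w_B-\widehat w_B)$, so $\operatorname{Var}T_B\le4\mathrm E\mathcal L_B\le52(u+3)$. $\diamond$

Part (a) of Proposition 3 now follows by an exponential moment argument of the kind used by Barron and Cover (1991). Part (b) identifies a minimal penalty, a notion due to Birgé and Massart (2007).

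*Proof of Proposition 3.* (a) We first show that, for every $K\ge12$,

$$\mathrm E\min(T_B,K)\ge-1/2-663/K.\tag{10}$$

If $u\ge48$, then $\min(T_B,K)\ge12-4Q$, which has nonnegative mean. If $u<48$, then $\operatorname{Var}T_B\le2652$ and $\min(T_B,K)\ge\min(T_B-\mathrm ET_B,K)-1/2$. In this case (10) follows from $\min(y,K)\ge y-y^2/(4K)$.

Choose $K\ge12$ and $0<\delta\le1/221$ so that $\rho=\kappa-1/2-663/K-663\delta>0$. By Lemma 3(c),

$$X_B:=\kappa+T_B-\delta\mathcal L_B\ge Y:=\kappa+(1-52\delta)\min(T_B,K)-221\delta Q.$$

Here $\mathrm EY\ge\rho$ and $|Y|\le\kappa+K+5Q$. Since $\mathrm Ee^{Q/8}\le2$, there is $\eta>0$, depending only on $\kappa$, such that

$$\mathrm Ee^{-\eta X_B}\le1-\eta\rho+\tfrac12\eta^2\mathrm E\big(Y^2e^{\eta|Y|}\big)\le1.$$

All members of $\mathcal P$ cover the same indices, so $\widehat P$ minimises $\sum_{B\in P}(\kappa+T_B)$. For any fixed $P\in\mathcal P$, it follows that

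$$\delta\sum_{B\in\widehat P}\mathcal L_B\le\sum_{B\in P}(\kappa+T_B)+\frac1\eta\log Z,\qquad Z=\sum_{P'\in\mathcal P}\prod_{B\in P'}e^{-\eta X_B}.$$

Independence within each $P'$ gives $\mathrm EZ\le|\mathcal P|$. Taking expectations, and using Jensen's inequality and Lemma 3(b), proves the first assertion.

If $\kappa\ge150$, take instead $\delta=1/52$ and $\eta=1/40$. Then $X_B\ge\kappa-5Q$, so $\mathrm Ee^{-\eta X_B}\le2e^{-\kappa/40}\le1/18$. A blocking built with $k$ bisections has at least $J+k$ blocks. By (5),

$$\mathrm EZ\le J!\sum_{k\ge0}3^{J+2k}18^{-J-k}\le2\cdot J!.$$

(b) Choose a power of two $L$ with $\kappa_L>\kappa$, and consider the level $j=\lceil\log_2n\rceil-1$. The inequality $\log v\ge1-1/v$ gives $\|\widehat w_B\|^2\ge G_B\ge G_B-\kappa$. On $\mathcal T_0$, (7) is maximised separately at each level. Comparing the maximiser with blocks of length $L$ and using Lemma 3(a), we find for large $n$ that

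$$\mathrm E\|\widehat w_j\|^2\ge(\kappa_L-\kappa)2^j/L\ge cn.$$

In the original units, $\mathrm E\|\widehat w_j\|^2$ is bounded away from zero while $\|w_j\|\to0$. This proves inconsistency.

Lastly, the maximum in (6) shows that $G_B\le\sum_{i\in B}G_{\{i\}}$. So $L_j=1$ maximises the likelihood, and it is the unique maximiser of $\theta^{\log_2L_j}$. It is therefore always selected under those weights, and the preceding argument applies with $\kappa=0$ and $L=1$. $\diamond$

### *A.3. Upper bounds*

At fine levels, the following construction resolves a geometrically decreasing number of locations, as in the compression scheme of Birgé and Massart (2000). We locate each large coefficient only to within about $\ell^2$ positions, although its block has length about $\ell$. This avoids a logarithmic loss.

**Lemma 4.** *For every $w$ in the Besov ball and every $m\ge0$,*

$$\min_{P\in\mathcal T_m}\Phi(P,w)\le C\big\{J+N_*\Lambda\big(N_*/(m+1)\big)\big\}.$$

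*Proof.* Since $p\le2$, we have $\log(1+y)\le(2/p)\log(1+y^{p/2})$. Hence

$$L\log\big(1+\|w_B\|^2/L\big)\le\min\big\{\|w_B\|^2,\ (2/p)L^{1-p/2}\|w_B\|_p^p\big\}.\tag{11}$$

For a small constant $\varepsilon$, put

$$\mu=\min\{\varepsilon(m+1),N_*\},\qquad\ell=(N_*/\mu)^{(2\alpha+1)/(4s+1)}\ge1,\qquad N_1=\mu\ell^2.$$

Direct calculation gives

$$\mu\ell=N_*(N_*/\mu)^\gamma,\qquad\frac{N_1}{N_*}=(N_*/\mu)^{\frac{4-p}{p(4s+1)}},\qquad N_*^{2\alpha+1}N_1^{-2s}=\mu^{2/p}\ell.\tag{12}$$

Write $N=2^j$ and $a_j=2^{js}\|w_j\|_p/N_*^{\alpha+1/2}$. Then $\|a\|_q\le1$ and $\|w_j\|_p^p=a_j^pN(N_*/N)^{sp+1}$. We divide the levels $j<J$ into three ranges.

*Levels with $N\le N_*$.* Use blocks of length one. By concavity of the logarithm, the level contributes at most

$$N+(2/p)N\log\big\{1+(N_*/N)^{sp+1}\big\}$$

to $\Phi$. These terms sum to $O(N_*)$.

*Levels with $N_*<N\le N_1$.* Put

$$M_j=\big(N^{2-p}\|w_j\|_p^{2p}\big)^{1/(4-p)}=N_*\big\{a_j(N/N_*)^\Delta\big\}^{2p/(4-p)}.$$

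Since $\|w_j\|_p^p\le N$, we have $M_j\le N$. Use equal blocks, their number being the least power of two that is at least $\max(1,M_j)$. By (11), the level contributes at most $C(1+M_j)$.

If $\Delta<0$, then $\sum M_j\le CN_*$. If $\Delta>0$, then $\sum M_j\le CN_*(N_*/\mu)^\gamma$, by (12). If $\Delta=0$, then $2p/(4-p)=2/(2\alpha+1)$ and there are at most $C\log(e+N_*/\mu)$ levels in this range. Hölder's inequality for $\omega<1$, and $a_j\le1$ for $\omega\ge1$, give

$$\sum M_j\le CN_*\{\log(e+N_*/\mu)\}^{(1-\omega)_+}.$$

*Levels with $N>N_1$.* Put $y=N/N_1$. By (12), $\|w_j\|_p^p\le\mu\ell^{p/2}y^{-sp}$. Call a coefficient *large* if its square exceeds $\ell$. The number $\nu$ of large coefficients at the level is at most $\mu y^{-sp}$.

If $\nu=0$, keep the level as one block. Otherwise $\mu\ge1$, so $N>\ell^2$. Let $L$ be the power of two in $(\ell/2,\ell]$. Bisect every dyadic interval that is longer than $L^2$ and contains a large coefficient. Cut each resulting cell that contains a large coefficient into $L$ blocks of length $L$, and keep the other cells.

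With $\beta=sp/(2+sp)$, the number of bisections at this level is at most

$$\sum_{d\ge0:\,2^d<N/L^2}\min(2^d,\nu)\le\nu^{1-\beta}\sum_{d\ge0:\,2^d<4\mu y}2^{d\beta}\le C\mu y^{-\beta}.$$

The total over all levels is at most $C_1\mu$, where $C_1$ depends only on $sp$. Taking $\varepsilon<1/C_1$ makes it less than $m+1$, so the blocking belongs to $\mathcal T_m$.

The level has at most $1+C\mu y^{-\beta}+\nu L$ blocks. Apply the first bound in (11) to the kept cells, which have no large coefficient, and the second to the remaining blocks. The logarithmic terms then sum to at most

$$C\ell^{1-p/2}\|w_j\|_p^p\le C\mu\ell y^{-sp}.$$

Thus this range contributes at most $J+C\mu\ell$. By (12), $\mu\ell=N_*(N_*/\mu)^\gamma$, which is at most $N_*$ when $\Delta\le0$. Adding the three ranges proves the lemma. $\diamond$

*Proof of Proposition 2.* The lower bound was proved in Section A.1, and $\widehat w^{\kappa,m}$ satisfies (4). For the upper bound, combine Lemma 4 with Proposition 3(a). By (2), the omitted levels contribute at most $CN_*^{2\alpha+1}2^{-2sJ}=O(N_*)$. By (5), $\log|\mathcal T_m|=O(N_*)$ when $m\le n^{1/(2\alpha+1)}$. When $\kappa\ge150$, we use $\log(2\cdot J!)=O(N_*)$ instead.

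For the last assertion, take $m=\lfloor\min(H/6,n^{1/(2\alpha+1)})\rfloor$. Then $|\mathcal T_m|\le e^H$ by (5), and $r_n(m+1)\le Cr_n(H)$. Proposition 1 gives the reverse inequality. $\diamond$

*Proof of Proposition 4.* We begin in the original units. A wavelet at level $j$ has total variation at most $C2^{j/2}$, so $b^1_{1,1}(cR)\subset\mathrm{BV}(R)$. For this ball $\Delta=0$ and $\omega=2/3$. Proposition 1 and (5) give both lower bounds.

For the upper bound, note that $\psi$ has a bounded and compactly supported primitive. Integration by parts gives

$$|w_{jk}|\le C2^{-j/2}\,|df|\big([(k-C)2^{-j},(k+C)2^{-j}]\big),$$

where $|df|$ is the variation measure of $f$. At each level these intervals have bounded overlap, so $\mathrm{BV}(R)\subset b^1_{1,\infty}(C'R)$.

Let $M$ be a power of two of order $n^{1/3}(\log n)^{-2/3}$. If a level with $2^j\ge M$ is cut into $M$ equal blocks, its $b$-th block satisfies

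$$\|w_B\|\le\|w_B\|_1\le C'2^{-j/2}v_b,\qquad v_b=|df|\big([(b-1-C)/M,(b+C)/M]\big).$$

The numbers $v_b$ do not depend on $j$, and $\sum_bv_b=O(1)$.

Now return to unit noise. Use blocks of length one when $2^j\le n^{1/3}$. As in Lemma 4, these levels contribute $O(n^{1/3})$ to $\Phi$. Use one block per level when $2^j>n$. These levels, together with the omitted ones, contribute $O(J)$.

At the remaining levels use $M$ equal blocks. Since $\sum_j2^j\log(1+y^24^{-j})\le Cy$ for all $y\ge0$, their contribution is at most

$$CM\log n+\sum_{b=1}^M\sum_j\frac{2^j}M\log\big(1+CnMv_b^24^{-j}\big)\le C'\big(M\log n+\sqrt{n/M}\big).$$

This has order $n^{1/3}(\log n)^{1/3}$, and Proposition 3(a) completes the proof. $\diamond$
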